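\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,times,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{requirement}{Requirement}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Rls}{R^T_{\mathrm{localswap}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{On Local Swap Regret in Online Max-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local swap regret compares each action of an online learner only with nearby actions. Bowling and Zinkevich introduced it with online Max-3SAT as their first example, and their bound on the average regret decays like $1/\log T$. We show that when the clauses come from a known formula in which each variable occurs a bounded number of times, the power of $\log T$ can be raised from one to two, and no further. More generally, if neighboring assignments differ in at most $h$ of the $n$ variables, the minimax average regret over such formulas is $\min(h,\log T)/\log^2 T$, up to a factor of $O(\log n\log\log T)$, provided $C\log^2T\le n\le T^{1/8}$. With single flips and small $\epsilon\ge1/n$, reaching average regret $\epsilon$ takes between $2^{\Omega(1/\sqrt\epsilon)}$ and $n^{O(1/\sqrt\epsilon)}$ rounds. The lower bound needs only unit clauses and an oblivious adversary, while the upper bound holds against adaptive adversaries.
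\end{abstract}

\section{Introduction}

The reason to settle for a local optimum is that it is cheaper than a global one. \citet{BZ12} carried this trade over to online learning. They placed a graph on the actions and charged the learner only for failing to replace an action by one of its neighbors. Their algorithm works on any graph of bounded out-degree and for arbitrary bounded utilities. Its guarantee, though, is slow to take effect. For online Max-3SAT on $n$ variables, it certifies an average regret of $\epsilon\ge 1/n$ only after a number of rounds exponential in $1/\epsilon$. A clause is a very simple utility function, so one could hope that polynomially many rounds suffice. On the other hand, recent algorithms for \emph{global} swap regret also take a number of rounds roughly exponential in $1/\epsilon$, so one could suspect that locality saves nothing.

In this work, we show that the truth lies in between. First, every algorithm needs $2^{\Omega(1/\sqrt\epsilon)}$ rounds when $\epsilon$ is small and $n\ge1/\epsilon$. This is so even if each clause is a single literal, in which case the offline problem is trivial. Second, $n^{O(1/\sqrt\epsilon)}$ rounds suffice in the same range if the clauses come from a known formula with boundedly many occurrences of each variable. The hard instances are formulas of this kind, so for this class the exponent $1/2$ is exact. Both results extend to larger neighborhoods. Up to a factor of $O(\log n\log\log T)$, and for $C\log^2T\le n\le T^{1/8}$, the regret on this class grows linearly with the number of variables that may be flipped, until that number reaches $\log T$. From there on, local regret is as large as global regret. For single flips and unrestricted formulas our lower bound applies, but we do not match it.

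\section{Background}

At each time $t\in\{1,\ldots,T\}$ the learner picks an action $a^t\in A$, possibly at random, and then sees a utility function $u^t:A\to[0,1]$. The horizon $T$ is known. An \emph{oblivious} adversary fixes all of the utilities in advance. An \emph{adaptive} adversary may base $u^t$ on everything that happened before time $t$, but not on the learner's random choices at time $t$. Given a directed graph $G=(A,E)$, \citet{BZ12} define
\begin{align}
R^T_{a,b}&=\sum_{t=1}^T 1(a^t=a)\bigl(u^t(b)-u^t(a)\bigr), &
\Rls&=\sum_{a\in A}\ \max_{b:(a,b)\in E}\bigl(R^T_{a,b}\bigr)^+ .
\end{align}
As in their work, regret is measured on the actions actually played. The complete graph gives ordinary swap regret. For any integer $L$, their algorithm guarantees
\begin{equation}
\frac1T\Ex[\Rls]\le\frac1{L+1}+\sqrt{\frac{D|E_L|}{T}},
\label{eqn:bz}
\end{equation}
where $D$ is the maximum out-degree and $E_L$ is the set of edges leaving vertices within $L$ steps of a root. On the $n$-dimensional hypercube this gives $O(\log n/\log T)$. Since $|E_L|\ge2^{\min(L,n)}$ there, the bound cannot reach $\epsilon\ge1/n$ before $T\ge2^{1/\epsilon-1}$.

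\subsection{Large Action Spaces}

Much has been learned since about swap regret with many actions. \citet{DDFG24} and \citet{PR24} reach average swap regret $\epsilon$, measured on mixed strategies, in $(\log|A|)^{\tilde O(1/\epsilon)}$ rounds. Another route is to respond to calibrated forecasts of the utilities~\citep{FV97}, which can now be produced in high dimension~\citep{Peng25,FGMS25}. The closest work to our upper bound is that of \citet{FM26}. They weight past outcomes harmonically, which turns the calibration error into a discrete Hilbert transform. On the Euclidean ball this gives average error $O(1/\log T)$ in every dimension, and a later preprint sharpens the constants for the ball and the cube~\citep{Sharp26}. For single flips on the formulas we study, the resulting regret bound is $O(1/\log T)$. This is the best that we know of, and it still takes $2^{\Theta(1/\epsilon)}$ rounds to reach $\epsilon$.

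Existing lower bounds allow an action to be swapped with any other. Those of \citet{BM07} and \citet{Ito20} use unstructured utilities. \citet{DDFG24} and \citet{PR24} introduced oblivious adversaries that act on a tree of time scales, and the former obtain average regret $\Omega(1/\log^5T)$. \citet{DFGSZ24} obtain $\Omega(1/\log^6T)$ with linear utilities in polylogarithmic dimension. These last three results hold even for mixed strategies, which we do not claim for ours. Our adversary also uses a tree of time scales, but it must be built from single clauses, and its regret must be witnessed by a single flip. We know of no earlier superpolynomial lower bound on the number of rounds for this problem.

\section{Sparse Pools}

In many tasks the adversary chooses from a finite list of utility functions, and a local move affects few of them. Let $v_1,\ldots,v_N:A\to[0,1]$ be such a list, known to the learner. We call it the \emph{pool}, and write $v(a)=(v_1(a),\ldots,v_N(a))$. The adversary's choice at time $t$ is a standard basis vector $y^t\in\{e_1,\ldots,e_N\}$, with $u^t(a)=\ip{y^t}{v(a)}$.

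\begin{requirement}
There is an $r\ge1$ such that $\|v(b)-v(a)\|_1\le r$ for all $(a,b)\in E$.
\label{req:sparse}
\end{requirement}

\begin{example}[Online Max-3SAT]
\label{ex:sat}
Let $A=\{0,1\}^n$, and let the pool be the clauses of a formula. A clause has utility 1 if it is satisfied and 0 otherwise. Let $G_h$ join two assignments when they differ in at most $h$ variables. So $G_1$ is the hypercube used by \citet{BZ12}, whose experiments also draw clauses from a fixed formula, and $G_n$ gives global swap regret. If each variable occurs in at most $\kappa$ clauses, then $N\le\kappa n$ and Requirement~\ref{req:sparse} holds with $r=\kappa h$.
\end{example}

\begin{example}[Online Disjunct Learning]
\label{ex:disjunct}
Read $a\in\{0,1\}^n$ as a disjunction of features, with utility 1 for classifying a labeled instance correctly. If each feature is true in at most $\kappa$ instances of the pool, then again $r=\kappa h$ on $G_h$. An instance with only feature $i$ true acts as the unit clause $x_i$ or $\neg x_i$, according to its label. Hence any lower bound for unit clauses holds for this task too.
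\end{example}

\begin{example}[Online Tours]
Let $A$ be the set of tours on $n$ cities, joined by 2-opt moves. On each round one road is blocked, and the utility is 1 if the tour avoids it. Here $N=\binom n2$ and $r=4$, with no restriction on the adversary.
\end{example}

\section{A Lower Bound for Local Swap Regret}
\label{sec:lower}

Our adversary rewards a few random variables for being true, one for each time scale. It also puts a small tax on every true variable, so that the learner cannot afford to turn them all on.

Formally, fix an integer $d\ge2$ and let $n_0=264d^2$. A \emph{dyadic interval} is a subset of $\{1,\ldots,2^{d-1}\}$ of the form $\{i2^j+1,\ldots,(i+1)2^j\}$ for integers $i,j\ge0$. Each time lies in exactly $d$ dyadic intervals.

\begin{definition}
\label{def:adversary}
The \emph{$d$-scale adversary} gives each dyadic interval $I$ an independent uniform label $\lambda(I)\in\{1,\ldots,n_0\}$. At time $t\le2^{d-1}$, using fresh randomness, it does the following.
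\begin{enumerate}[(a)]
\item With probability $1/66$, it picks a uniform dyadic interval $I\ni t$ and presents the clause $x_{\lambda(I)}$.
\item Otherwise, it picks a uniform $i\in\{1,\ldots,n_0\}$ and presents the clause $\neg x_i$.
\end{enumerate}
The \emph{padded} adversary has two more variables $x_i',x_i''$ for each $i$. To a clause on $x_i$ it appends one literal of $x_i'$ and one of $x_i''$, with independent uniform signs.
\end{definition}

The padded adversary draws from a fixed formula, which consists of all eight clauses on each of $n_0$ disjoint triples of variables.

\begin{theorem}
\label{thm:lower}
Let $d\ge2$, $T\le2^{d-1}$, $n\ge792d^2$ and $h\ge1$. There is a 3-CNF formula on $n$ variables, each occurring in at most eight clauses, with the following property. For every algorithm there is a fixed sequence of $T$ of its clauses on which the regret on $G_h$ satisfies
\begin{equation}
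\frac1T\Ex[\Rls]\ge\frac{\min(h,2d)}{4224\,d^2}.
\end{equation}
With unit clauses, $n\ge264d^2$ suffices and $4224$ can be replaced by $1056$.
\end{theorem}

We give the proof in Appendix~\ref{sec:appendix:lower}, and explain here where the two factors of $d$ come from when $h=1$. An assignment with many true variables regrets paying the tax on one of them. So consider an assignment with few true variables, first played at time $s$. The future of $s$ splits into at most $d$ dyadic intervals, and the learner has seen none of their labels. The assignment may have a few of these labels right by luck, in which case we split those intervals further. This leaves at most $2d$ false variables such that, at almost any later time when the assignment is played, one of them is being rewarded. However the learner schedules the assignment, one of these variables covers a $1/(2d)$ share of those rounds. This is the first factor. While a variable is being rewarded, its clause appears with probability of order $1/d$. This is the second.

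The main obstacle in such arguments is that a learner can erase regret by replaying an action at times when the tempting flip is harmful. If the intervals rewarded literals of random sign, there would be many such times. In Definition~\ref{def:adversary}, all rewards have the same sign. Turning a variable on never loses more in expectation than the tax, which is too small to undo the gain.

Theorem~\ref{thm:lower} also limits the use of product structure. \citet{BZ12} show that local \emph{external} regret on a Cartesian product is at most the sum of the regrets on the factors. Nothing similar holds for swap regret, even when each utility depends on one factor. With unit clauses and $n=\Theta(\log^2T)$, independent learners keep the sum of the factors' swap regrets at $O(\sqrt T\log T)$, yet the local swap regret on the hypercube is $\Omega(T/\log^2T)$.

\section{Exploiting Sparsity}
\label{sec:upper}

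The bound of the previous section is quadratically smaller than Equation~\eqref{eqn:bz}. We now show that for sparse pools it is the upper bound that can be improved.

\subsection{An Algorithm for Sparse Pools}

The algorithm forecasts the frequency of each member of the pool and plays a local optimum of its forecast. The forecast is made in two stages. The first is a classical calibrated forecaster~\citep{Blackwell56,FV98}, in a response-based form~\citep{BS15}, which locates every frequency to within $1/m$. The second is the harmonic forecaster of \citet{FM26}, with tapered weights. As in calibeating~\citep{FH23}, a separate copy of the second stage runs inside each bin of the first.

Formally, fix positive integers $m$, $B$ and $H\ge2$. For a vector $q\in\mathbb R^N$ whose entries are nonnegative multiples of $1/m$, define the \emph{cell}
\[
P_q=\{y\in\mathbb R^N:\ \|y\|_1=1,\ \ 0\le y_c-q_c\le1/m\text{ for all }c\}.
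\]
Let $Q$ be the set of $q$ whose cell is nonempty. The cells cover the probability simplex, and $|Q|\le(N+1)^m$ because $\|q\|_1\le1$ for $q\in Q$.

Each round $t$ will be assigned to some $q^t\in Q$ and given a \emph{surrogate} outcome $\tilde y^t\in P_{q^t}$. The rounds assigned to $q$ are grouped, in order, into \emph{blocks} $1,2,\ldots$ of $B$ rounds each. The \emph{current} block of $q$ is the first one that is not yet complete. Let $z_q$ be the sum of $y^\tau-\tilde y^\tau$ over the rounds $\tau$ already in that block, and let $\tilde y_q$ maximize $\ip{z_q}{\cdot}$ over $P_q$.

\begin{requirement}
The distribution $\pi^t$ on $Q$ satisfies $\sum_{q}\pi^t_q\ip{z_q}{e_c-\tilde y_q}\le0$ for all $c\in\{1,\ldots,N\}$.
\label{req:blackwell}
\end{requirement}

Such a distribution always exists (Lemma~\ref{lem:exists}). Once block $k$ of $q$ is complete, let $g_{q,k}$ be the average of $\tilde y^\tau-q$ over its rounds, and let $g_{q,k}=0$ for $k\le0$. Define weights $w_1,\ldots,w_H$ and forecasts $p_{q,s}$ by
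\begin{align}
w_j&=\frac1Z\left(\frac1j-\frac1H\right), &
Z&=\sum_{j=1}^H\left(\frac1j-\frac1H\right), &
p_{q,s}&=q+\sum_{j=1}^Hw_j\,g_{q,s-j}.
\end{align}
Each forecast $p$ is nonnegative with $\|p\|_1\le1$. So for any $\eta>0$, local search from a fixed action finds, within $1/\eta$ moves, an action $a(p)$ such that $\ip{p}{v(b)-v(a(p))}\le\eta$ for all of its out-neighbors $b$. We fix one such $a(p)$ for each $p$.

\begin{definition}
\emph{$(m,B,H,\eta)$-cell forecasting} is the algorithm that does the following at time $t$.
\begin{enumerate}[(a)]
\item Draw $q^t$ from a distribution satisfying Requirement~\ref{req:blackwell}. Set $\tilde y^t=\tilde y_{q^t}$, and let $k^t$ be the index of the current block of $q^t$.
\item Draw $j$ with probability $w_j$, and set $\ell^t=(q^t,k^t-j)$.
\item Play $a^t=a(p_{\ell^t})$, observe $y^t$, and add round $t$ to block $k^t$ of $q^t$.
\end{enumerate}
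\end{definition}

\begin{theorem}
\label{thm:upper}
Consider any graph and any pool of size $N\ge2$ satisfying Requirement~\ref{req:sparse}, and let $T\ge(N+1)^4$. Set $m=\lfloor\ln T/(4\ln(N+1))\rfloor$, $B=H=\lceil T^{1/4}\rceil$ and $\eta=T^{-1/8}$. Against any adaptive adversary, $(m,B,H,\eta)$-cell forecasting has
\begin{equation}
\frac1T\Ex[\Rls]\le\frac{44\,\bigl(2+|\ln(m/r)|\bigr)}{\ln T}\,\min\left(1,\frac rm\right)+\frac{13\sqrt r}{T^{1/8}}.
\label{eqn:upper}
\end{equation}
\end{theorem}

The proof is deferred to Appendix~\ref{sec:appendix:upper}. Each stage alone would give a rate of about $1/\log T$. The first is limited by its number of cells, which is exponential in $m$. The second is limited by the total harmonic weight $Z\approx\ln H$. The point of combining them is that their accuracies multiply, while the logarithms of the horizons they need only add. The Hilbert transform is linear, so the error of the second stage scales with the residuals $\tilde y^t-q^t$, whose entries are at most $1/m$. In the $\ell_1$ norm these residuals need not be small, and nothing is gained for global regret. A local move, however, reads only about $r$ of the entries, and this gives the factor $r/m$.

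\subsection{The Minimax Rate}

We now return to Example~\ref{ex:sat}. For a formula, consider the minimax value of $\frac1T\Ex[\Rls]$ on $G_h$. Let $\Val_\kappa(n,h,T)$ be the largest such value over 3-CNF formulas on $n$ variables in which each variable occurs in at most $\kappa$ clauses. The following holds whether the adversary is oblivious or adaptive.

\begin{corollary}
\label{cor:rate}
Fix $\kappa\ge8$. There are constants $c,C>0$, depending only on $\kappa$, such that the following hold.
\begin{enumerate}[(a)]
\item If $T\ge C$, $\ 792(2+\log_2T)^2\le n\le T^{1/8}$ and $1\le h\le n$, then
\[
c\,\frac{\min(h,\ln T)}{\ln^2T}\ \le\ \Val_\kappa(n,h,T)\ \le\ C\,(\ln n)(\ln\ln T)\,\frac{\min(h,\ln T)}{\ln^2T}.
\]
\item If $1/n\le\epsilon\le130^{-2}$, then the least $T$ with $\Val_\kappa(n,1,T)\le\epsilon$ lies between $2^{c/\sqrt\epsilon}$ and $n^{C/\sqrt\epsilon}$.
\end{enumerate}
\end{corollary}

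\begin{proof}
For the upper bounds, add constant functions to the pool until $N=\kappa n$, and take $r=\kappa h$.

(a) The lower bound is Theorem~\ref{thm:lower} with $d=1+\lceil\log_2T\rceil$. Theorem~\ref{thm:upper} applies for large $T$, with $\ln T/(8\ln(N+1))\le m\le\ln T$. The second term of~\eqref{eqn:upper} is $O(T^{-1/16})$. For the first term there are three cases. If $r\le m$, then $h\le\ln T$ and the term is $O(r\ln\ln T/(m\ln T))$. If $r>m$ and $h\le\ln T$, it is $O(r/(m\ln T))$, as $2+\ln x\le2x$ for $x\ge1$. If $h>\ln T$, it is $O(\ln n/\ln T)$.

(b) Let $d=\lfloor1/(65\sqrt\epsilon)\rfloor\ge2$. Then $4224d^2<1/\epsilon\le n$, so Theorem~\ref{thm:lower} gives $\Val_\kappa(n,1,T)>\epsilon$ for every $T\le2^{d-1}$. For the upper bound, take $T=(N+1)^{4m}$ with $m=\lceil C'/\sqrt\epsilon\rceil$ and $C'\ge\kappa$. Since $m\le2C'\sqrt n$, the right side of~\eqref{eqn:upper} is at most
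\[
\epsilon\cdot\frac{11\kappa\,\bigl(2+\ln(2C'\sqrt n)\bigr)}{C'^2\ln(N+1)}+13\sqrt\kappa\,(N+1)^{-m/2}.
\]
When $C'$ is large in terms of $\kappa$, this is at most $\epsilon/2+1/(2n)\le\epsilon$.
\end{proof}

In particular, if $\epsilon=n^{-\beta}$ for a fixed $\beta\in(0,1]$, the number of rounds needed is $\exp(\epsilon^{-1/2+o(1)})$, whereas Equation~\eqref{eqn:bz} asks for $\exp(\epsilon^{-1+o(1)})$.

\section{Conclusion}

For online Max-3SAT with bounded occurrences, we found the power of $\log T$ in the minimax local swap regret at every neighborhood radius. With single flips, the guarantee of Bowling and Zinkevich can be improved by nearly a full factor of $\log T$, and the exponent cannot be improved further. No algorithm for online Max-3SAT, or for online disjunct learning, reaches average local swap regret $\epsilon$ in a number of rounds polynomial in $n$ and $1/\epsilon$.

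Some questions remain. What is the rate for single flips when variables may occur in arbitrarily many clauses? It lies between $\Omega(1/\log^2T)$ and $O(\log n/\log T)$ for $n$ in the range of Corollary~\ref{cor:rate}(a). Our first stage does not help there, because a frequent variable can be spread over many infrequent clauses. Is the factor of $\log n$ in the upper bound needed? And what happens when $\epsilon$ is far below $1/n$, where our adversary runs out of variables?

\newpage
\appendix

\section{Proof for the Lower Bound}
\label{sec:appendix:lower}

The best flip for an action depends on the whole history, which makes its regret hard to compute. We replace it by a mixture of flips that is determined by the labels and by the time at which the action is first played. The regret of this mixture can be evaluated one round at a time.

Throughout, the learner faces the $d$-scale adversary or its padded version. By conditioning on the learner's random bits, we may assume that $a^t$ is a function of the clauses before time $t$. Let $S(a)$ be the set of $i\le n_0$ for which $a$ makes $x_i$ true. Call $a$ \emph{small} if $|S(a)|\le n_0/32$, and \emph{large} otherwise. Write $a\oplus i$ for $a$ with $x_i$ flipped.

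For each time $s\le T$ at which $a^s$ is small, we define a set of indices $F_s$. Start with the list of maximal dyadic intervals contained in $\{s,\ldots,2^{d-1}\}$. They partition that set and have distinct lengths, so there are at most $d$ of them. Repeatedly examine the leftmost interval $I$ in the list that has not been examined. If $\lambda(I)\in S(a^s)$, call $I$ a \emph{hit} and replace it by its two halves, or delete it if it is a singleton. Otherwise leave it in the list. When every interval in the list has been examined, let $F_s$ be the set of their labels.

\begin{lemma}
\label{lem:cover}
If $a^s$ is small, then $F_s\cap S(a^s)=\emptyset$. If in addition $s\le t\le T$ and $\lambda(\{t\})\notin S(a^s)$, then some dyadic interval containing $t$ has its label in $F_s$.
\end{lemma}

\begin{proof}
No hit remains in the final list, which gives the first claim. At every step, the list and the deleted singletons together partition $\{s,\ldots,2^{d-1}\}$. If $\lambda(\{t\})\notin S(a^s)$, then $\{t\}$ is never deleted, so $t$ lies in an interval of the final list.
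\end{proof}

\begin{lemma}
\label{lem:size}
With probability at least $7/8$, we have $|F_s|\le2d$ for every $s\le T$ at which $a^s$ is small.
\end{lemma}

\begin{proof}
Fix $s$ and condition on the clauses before time $s$, which determine $a^s$. Suppose that $a^s$ is small. These clauses depend only on the adversary's earlier coins and on the labels of intervals that contain a time before $s$. So the labels of the intervals inside $\{s,\ldots,2^{d-1}\}$ are still independent and uniform. No interval is examined twice, and hence each examination is a hit with probability at most $1/32$, whatever the results of the earlier ones.

A hit lengthens the list by at most one, so $|F_s|>2d$ requires at least $d$ hits. Before the $d$th hit, at most $d+2(d-1)$ intervals have ever been in the list. Thus $d$ of the first $3d$ examinations must be hits, which has probability at most $\binom{3d}{d}32^{-d}\le4^{-d}$. A union bound over $s$ gives $2^{d-1}4^{-d}\le1/8$.
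\end{proof}

We can now define the mixture. Let $a$ be an action that is played, and let $s(a)$ be the first time at which it is played. For $i\le n_0$, set
\[
\phi_a(i)=\begin{cases}
1/|S(a)| & \text{if $a$ is large and $i\in S(a)$,}\\
1/(2d) & \text{if $a$ is small, $|F_{s(a)}|\le2d$ and $i\in F_{s(a)}$,}\\
0 & \text{otherwise.}
\end{cases}
\]
Then $\sum_i\phi_a(i)\le1$. Also $\phi_a(i)\le1/(2d)$, because $n_0/32\ge2d$. The gain of the mixture at time $t$ is
\[
\Gamma_t=\sum_{i\le n_0}\phi_{a^t}(i)\bigl(u^t(a^t\oplus i)-u^t(a^t)\bigr).
\]

\begin{lemma}
\label{lem:mixture}
On $G_h$, we have $\Rls\ge\min(h,2d)\sum_{t=1}^T\Gamma_t$.
\end{lemma}

\begin{proof}
Let $h'=\min(h,2d)$. Each clause contains exactly one of $x_1,\ldots,x_{n_0}$. So if $b$ is obtained from $a$ by flipping $x_i$ for all $i$ in a set $J$, then $R^T_{a,b}=\sum_{i\in J}R^T_{a,a\oplus i}$. Therefore $\max_{b:(a,b)\in E}(R^T_{a,b})^+$ is at least the sum of the $h'$ largest of the numbers $(R^T_{a,a\oplus i})^+$. That sum is at least $\sum_ih'\phi_a(i)R^T_{a,a\oplus i}$, because the coefficients $h'\phi_a(i)$ lie in $[0,1]$ and total at most $h'$. Summing over the played actions gives the result.
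\end{proof}

Call time $t$ \emph{bad} if $a^t$ is small and either $|F_{s(a^t)}|>2d$ or $\lambda(\{t\})\in S(a^t)$. Let $\mathcal F_t$ be the $\sigma$-field generated by \emph{all} of the labels and by the clauses before time $t$. Since $s(a^t)\le t$, it determines $a^t$, the mixture $\phi_{a^t}$, and whether $t$ is bad. The adversary's coins at time $t$ are independent of $\mathcal F_t$. Let $\gamma=1$ for the adversary with unit clauses and $\gamma=1/4$ for the padded one.

\begin{lemma}
\label{lem:drift}
We always have $\Ex[\Gamma_t\mid\mathcal F_t]\ge-\gamma/n_0$. If $t$ is not bad, then $\Ex[\Gamma_t\mid\mathcal F_t]\ge\gamma/(2n_0)$.
\end{lemma}

\begin{proof}
For the padded adversary, flipping $x_i$ matters only if $a^t$ falsifies both appended literals. Given $\mathcal F_t$ and the underlying unit clause, this has probability exactly $1/4$. Padding therefore multiplies the conditional expectation by $1/4$, and it suffices to compute with unit clauses.

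Suppose that $a^t$ is large, and let $S=S(a^t)$. For $i\in S$, the clause $\neg x_i$ gives $\Gamma_t=1/|S|$, and the clause $x_i$ gives $\Gamma_t=-1/|S|\ge-32/n_0$. All other clauses give zero. Hence
\[
\Ex[\Gamma_t\mid\mathcal F_t]\ge\frac{65}{66}\cdot\frac{|S|}{n_0}\cdot\frac1{|S|}-\frac1{66}\cdot\frac{32}{n_0}=\frac1{2n_0}.
\]

Suppose that $a^t$ is small. By Lemma~\ref{lem:cover}, $\phi_{a^t}$ is supported on false variables. So positive clauses give $\Gamma_t\ge0$, and negative clauses contribute at least $-\sum_i\phi_{a^t}(i)/n_0\ge-1/n_0$ to the expectation. This proves the first claim. If $t$ is not bad, apply Lemma~\ref{lem:cover} with $s=s(a^t)$, for which $a^s=a^t$. It gives a dyadic interval $I\ni t$ with $\phi_{a^t}(\lambda(I))=1/(2d)$. The adversary picks this interval with probability $1/(66d)$, so
\[
\Ex[\Gamma_t\mid\mathcal F_t]\ge\frac1{132d^2}-\frac1{n_0}=\frac1{n_0}.\qedhere
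\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The label $\lambda(\{t\})$ is independent of $a^t$. So the probability that $a^t$ is small and $\lambda(\{t\})\in S(a^t)$ is at most $1/32$. Together with Lemma~\ref{lem:size}, this shows that $t$ is bad with probability at most $5/32$. By Lemma~\ref{lem:drift},
\[
\Ex[\Gamma_t]\ge\frac\gamma{n_0}\left(\frac{27}{32}\cdot\frac12-\frac5{32}\right)\ge\frac\gamma{4n_0}=\frac{\gamma}{1056\,d^2}.
\]
Lemma~\ref{lem:mixture} now gives both stated bounds, in expectation over the adversary's randomness. The clauses are generated without reference to the learner, so some fixed sequence of clauses does at least as well. The unit clauses use $n_0=264d^2$ variables, and the padded clauses use $3n_0=792d^2$.
\end{proof}

\section{Proof for Cell Forecasting}
\label{sec:appendix:upper}

We first reduce regret to the error of the forecasts. This error has three sources: the random choice of $j$, the replacement of outcomes by surrogates, and the difference between past and future surrogates. The first two are polynomially small in $T$. The third is a Hilbert transform, as in \citet{FM26}, and it gives the main term of Equation~\eqref{eqn:upper}.

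\begin{lemma}
\label{lem:exists}
Some distribution satisfies Requirement~\ref{req:blackwell}.
\end{lemma}

\begin{proof}
Consider the finite zero-sum game in which the minimizer picks $q$, the maximizer picks $c$, and the payoff is $\ip{z_q}{e_c-\tilde y_q}$. A mixed strategy $y$ of the maximizer lies in some cell $P_q$. The reply $q$ then has payoff $\ip{z_q}{y-\tilde y_q}\le0$, by the choice of $\tilde y_q$. The minimax theorem gives the result.
\end{proof}

Define the seminorm $\|x\|_G=\sup_{(a,b)\in E}|\ip{x}{v(b)-v(a)}|$. The vector $v(b)-v(a)$ has entries in $[-1,1]$ and $\ell_1$ norm at most $r$, so H\"older's inequality gives
\begin{equation}
\|x\|_G\le r^{1-1/\rho}\,\|x\|_\rho\qquad\text{for }1\le\rho<\infty.
\label{eqn:holder}
\end{equation}

Let $k_q$ be the number of complete blocks of $q$ after time $T$, so that $\sum_qk_q\le T/B$. Call a pair $\ell=(q,s)$ \emph{live} if $1-H\le s\le k_q$. Every $\ell^t$ is live. The number of live pairs and the number of nonempty blocks are both at most
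\[
\Lambda=T/B+H|Q|.
\]
For a live pair, let $X_\ell=\sum_t1(\ell^t=\ell)(y^t-p_\ell)$. Sums over $\ell$ below are over live pairs.

\begin{lemma}
\label{lem:reduction}
$\Rls\le\eta T+\sum_\ell\|X_\ell\|_G$.
\end{lemma}

\begin{proof}
Let $T_\ell$ be the number of times at which $\ell^t=\ell$. For any edge $(a,b)$,
\[
R^T_{a,b}=\sum_{\ell:\,a(p_\ell)=a}\ip{T_\ell\,p_\ell+X_\ell}{v(b)-v(a)}\le\sum_{\ell:\,a(p_\ell)=a}\bigl(\eta T_\ell+\|X_\ell\|_G\bigr).
\]
The right side is nonnegative and does not depend on $b$. Summing over $a$ gives the result.
\end{proof}

For $\ell=(q,s)$, let $\omega^t_\ell=1(q^t=q)\,w_{k^t-s}$, where $w_j=0$ for $j\notin\{1,\ldots,H\}$. This is the probability that $\ell^t=\ell$, given the earlier rounds, $q^t$ and $y^t$. Then $X_\ell=U_\ell+V_\ell+W_\ell$, where
\begin{align*}
U_\ell&=\sum_t\bigl(1(\ell^t=\ell)-\omega^t_\ell\bigr)(y^t-p_\ell), &
V_\ell&=\sum_t\omega^t_\ell\,(y^t-\tilde y^t), &
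W_\ell&=\sum_t\omega^t_\ell\,(\tilde y^t-p_\ell).
\end{align*}
The vectors $y^t$, $\tilde y^t$ and $p_\ell$ are nonnegative with $\ell_1$ norm at most 1. So the difference of any two of them has $\ell_1$ norm at most 2 and squared Euclidean norm at most 2.

\begin{lemma}
\label{lem:noise}
$\Ex\sum_\ell\|U_\ell\|_2\le\sqrt{2T\Lambda}$ and $\Ex\sum_\ell\|V_\ell\|_2\le\sqrt{2T\Lambda}$.
\end{lemma}

\begin{proof}
Define $U_\ell$ for every $\ell\in Q\times\mathbb Z$ by reading a term with $\omega^t_\ell=0$ as zero. It vanishes unless $\ell$ is live. If $\omega^t_\ell>0$, then $p_\ell$ is determined by the rounds before $t$. So, given the earlier rounds, $q^t$ and $y^t$, the $t$th term of $U_\ell$ has mean zero and expected squared norm at most $2\omega^t_\ell$. Martingale differences are orthogonal and $\sum_\ell\omega^t_\ell=1$, so $\Ex\sum_\ell\|U_\ell\|_2^2\le2T$. At most $\Lambda$ of the $U_\ell$ are nonzero, and the first claim follows from the Cauchy--Schwarz and Jensen inequalities.

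For the second, let $z_{q,k}$ be the running sum of $y^t-\tilde y^t$ over block $k$ of $q$. Round $t$ increases $\sum_{q,k}\|z_{q,k}\|_2^2$ by
\[
2\ip{z_{q^t}}{y^t-\tilde y_{q^t}}+\|y^t-\tilde y^t\|_2^2 .
\]
Given the earlier rounds and $y^t$, the first term has nonpositive mean by Requirement~\ref{req:blackwell}. So after time $T$ we have $\Ex\sum_{q,k}\|z_{q,k}\|_2^2\le2T$, and as before $\Ex\sum_{q,k}\|z_{q,k}\|_2\le\sqrt{2T\Lambda}$. Finally, $V_{q,s}=\sum_jw_jz_{q,s+j}$ and $\sum_jw_j=1$, so $\sum_\ell\|V_\ell\|_2\le\sum_{q,k}\|z_{q,k}\|_2$.
\end{proof}

To bound $W_\ell$ we use the inequality of M.~Riesz for the discrete Hilbert transform, in the following sharp form. For $1<\rho<\infty$, let $\rho^*=\max(\rho,\rho/(\rho-1))$.

\begin{fact}[\citealp{BK19}]
\label{fact:hilbert}
For finitely supported $f:\mathbb Z\to\mathbb R$, let $\mathcal Hf(s)=\sum_{j\ne0}f(s+j)/j$. For $1<\rho<\infty$,
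\[
\|\mathcal Hf\|_\rho\le\pi\cot\left(\frac{\pi}{2\rho^*}\right)\|f\|_\rho\le2\rho^*\|f\|_\rho .
\]
\end{fact}

The weights $w_j$ were tapered so that truncating the transform costs nothing.

\begin{lemma}
\label{lem:taper}
For $f$ and $\rho$ as above, let $\mathcal Kf(s)=\sum_{j=1}^H\bigl(\frac1j-\frac1H\bigr)\bigl(f(s+j)-f(s-j)\bigr)$. Then $\|\mathcal Kf\|_\rho\le2\rho^*\|f\|_\rho$.
\end{lemma}

\begin{proof}
Let $J$ range over the sets of $H$ consecutive integers. Exactly $(H-|j|)^+$ of them contain both $s$ and $s+j$. Hence $\mathcal Kf(s)=\frac1H\sum_{J\ni s}\mathcal H(1_Jf)(s)$, which is an average of $H$ terms. By convexity and Fact~\ref{fact:hilbert},
\[
\|\mathcal Kf\|_\rho^\rho\le\frac1H\sum_J\|\mathcal H(1_Jf)\|_\rho^\rho\le\frac{(2\rho^*)^\rho}H\sum_J\|1_Jf\|_\rho^\rho=(2\rho^*)^\rho\|f\|_\rho^\rho.\qedhere
\]
\end{proof}

The next bound holds for every history, so it does not matter that the rounds of a cell were selected adaptively.

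\begin{lemma}
\label{lem:main}
$\displaystyle\sum_\ell\|W_\ell\|_G\le\frac{2e\,(2+|\ln(m/r)|)}{Z}\min\left(1,\frac rm\right)T+4BH|Q|$.
\end{lemma}

\begin{proof}
Fix $q$, and set $g_{q,k}=0$ for $k>k_q$. Call $(q,s)$ \emph{interior} if $0\le s\le k_q-H$. At most $2H$ live pairs $(q,s)$ are not interior. Each of them has $\sum_t\omega^t_{q,s}\le B$, and so $\|W_{q,s}\|_G\le\|W_{q,s}\|_1\le2B$. Over all $q$, these pairs contribute at most $4BH|Q|$.

If $(q,s)$ is interior, then blocks $s+1,\ldots,s+H$ of $q$ are complete, and
\[
W_{q,s}=B\sum_{j=1}^Hw_j\,(q+g_{q,s+j}-p_{q,s})=B\sum_{j=1}^Hw_j\,(g_{q,s+j}-g_{q,s-j})=\frac BZ\,\mathcal Kg_q(s),
\]
where $\mathcal K$ acts on each coordinate of the sequence $k\mapsto g_{q,k}$. Since the surrogates lie in $P_q$, the entries of $g_{q,k}$ lie in $[0,1/m]$ and sum to at most 1. Thus $\|g_{q,k}\|_\rho^\rho\le m^{1-\rho}$. Applying Lemma~\ref{lem:taper} to each coordinate and summing,
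\[
\sum_{s\in\mathbb Z}\|\mathcal Kg_q(s)\|_\rho^\rho\le(2\rho^*)^\rho\,k_q\,m^{1-\rho}.
\]
There are at most $k_q$ interior pairs $(q,s)$. By Equation~\eqref{eqn:holder} and H\"older's inequality over $s$,
\[
\sum_{s\text{ interior}}\|W_{q,s}\|_G\le r^{1-1/\rho}\,\frac BZ\,k_q^{1-1/\rho}\cdot2\rho^*\bigl(k_q\,m^{1-\rho}\bigr)^{1/\rho}=\frac{2\rho^*}{Z}\left(\frac rm\right)^{1-1/\rho}Bk_q .
\]
If $m\ge r$, take $\rho=2+\ln(m/r)$, so that $(r/m)^{1-1/\rho}\le er/m$. If $m<r$, take $\rho$ with $\rho/(\rho-1)=2+\ln(r/m)$, so that $(r/m)^{1-1/\rho}\le e$. In both cases $\rho^*=2+|\ln(m/r)|$. Summing over $q$ and using $\sum_qBk_q\le T$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Combine Lemmas~\ref{lem:reduction}, \ref{lem:noise} and~\ref{lem:main}, using Equation~\eqref{eqn:holder} with $\rho=2$ for $U_\ell$ and $V_\ell$. This gives
\[
\Ex[\Rls]\le\frac{2e\,(2+|\ln(m/r)|)}{Z}\min\left(1,\frac rm\right)T+\eta T+2\sqrt{2rT\Lambda}+4BH|Q|.
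\]
By assumption $T^{1/4}\ge N+1\ge3$. So $m\ge1$, $|Q|\le T^{1/4}$, and $T^{1/4}\le B=H\le\frac43T^{1/4}$. It follows that $\Lambda\le2T^{3/4}$ and $4BH|Q|\le8T^{3/4}$. The last three terms therefore total at most $(1+4\sqrt r+8)T^{7/8}\le13\sqrt r\,T^{7/8}$. For the first term, $\sum_{j\le H}1/j\ge\ln H+\frac12$ and $H\ge3$ give
\[
Z\ge\ln H-\tfrac12\ge\tfrac12\ln H\ge\tfrac18\ln T .
\]
Since $16e<44$, dividing by $T$ yields Equation~\eqref{eqn:upper}.
\end{proof}

\end{document}
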